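# Closedness of the Pareto solution sets of generic convex vector optimization problems in infinite-dimensional spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Pareto solution set of a convex set-valued optimization problem with values in a Banach space $Y$, ordered by a closed convex pointed cone $C$ with dense linear span. The decision space is normed, or locally convex with a countable separation condition. The objective is upper $C$-continuous, has compact values and has a $\sigma$-compact graph. We prove that the Pareto solution set is closed after every linear perturbation outside a meagre set, in each of two cases:

- the graph is covered by countably many $d$-parameter families of smoothness greater than $d$, and the cone is arbitrary;
- the cone is normal and has the Riesz decomposition property, with no smoothness required.

Neither strict convexity nor an ideal solution is needed. Examples show that convexity cannot be omitted. Outside the two cases, closedness can fail for all small perturbations, even in a Hilbert space or for a normal cone.

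**Keywords:** Pareto solution set; closedness; upper $C$-continuous mapping; generic linear perturbation; Choquet simplex.

**AMS Subject Classification:** 90C29, 90C31, 52A20, 46B40.

## 1. Introduction

Weakly efficient solutions form a closed set under mild continuity assumptions, but Pareto solutions need not. This is known for convex problems from the work of Arrow, Barankin and Blackwell [2]. Benson and Sun [3] gave sufficient conditions for closedness with finitely many criteria, and Hamada and Ichiki [10] characterized when the two kinds of solutions coincide.

Our starting point is the article of Su and Hang [15], the first of the six in its journal issue, which treats set-valued problems in infinite-dimensional spaces. They prove that the ideal and weak solution sets are closed when the objective is upper $C$-continuous with compact values. For Pareto solutions, their Theorem 3.2 asserts closedness under upper $l(C)$-continuity, where $l(C)=C\cap(-C)$. Example 3.6 below shows that this is false. Their other routes to a closed Pareto set require an ideal solution [15, Theorem 3.3] or strict convexity or quasiconvexity [15, Proposition 3.3 and Theorem 3.4].

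One can hope to remove these requirements by a small perturbation. Generic linear perturbations of smooth strongly convex problems with finitely many criteria are studied in [9, 11]. Vector variational principles [7] and generic well-posedness [14] concern the behaviour at individual efficient points or the well-posedness of the problem, rather than closedness of the whole solution set.

For convex problems with $\dim Y<\infty$, generic closedness can be deduced from the theorem of Ewald, Larman and Rogers [6] that the directions of segments on a convex surface form a null set; see also [8, 17]. We do not claim that case as new. That theorem is finite-dimensional, and we know of no result on generic closedness for infinite-dimensional $Y$.

The purpose of this paper is to prove two such results, under the standing hypothesis (H) of Section 2.

- Theorem 3.3 allows any cone satisfying (H). It applies in particular to $C$-convex maps of class $C^{n+1}$ on $\mathbb R^n$.
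- Theorem 3.4 needs no smoothness and allows infinite-dimensional decision spaces. It applies to every Banach lattice $Y$.

Examples 3.8 and 3.9 show that, in contrast with the finite-dimensional case, convexity and continuity alone are not enough.

Section 2 fixes the setting and proves a volume estimate. Section 3 contains the theorems and examples, and Section 4 concludes.

## 2. Preliminaries

Let $X$ be a Hausdorff locally convex space and $Y\ne\{0\}$ a real Banach space with closed unit ball $B$. Let $C\subset Y$ be a closed convex pointed cone, and write $y\le z$ for $z-y\in C$.

**Definition 2.1.** Let $D\subset X$ be convex and let $F:D\rightrightarrows Y$ have nonempty values.

(i) $F$ is *upper $C$-continuous* if, for each $\bar x\in D$ and each neighbourhood $V$ of $0$ in $Y$, we have $F(x)\subset F(\bar x)+V+C$ for all $x\in D$ near $\bar x$.

(ii) $F$ is *$C$-convex* if $\{(x,z):x\in D,\ z\in F(x)+C\}$ is convex.

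Our standing hypothesis is the following.

**(H)** The subspace $C-C$ is dense in $Y$. The set $D$ is nonempty, closed and convex, and countably many continuous linear functionals separate its points. The mapping $F$ is $C$-convex and upper $C$-continuous, its values are nonempty and compact, and its graph is $\sigma$-compact.

If $X$ is normed, the separation condition is automatic, because $D$ is $\sigma$-compact and hence separable.

We give $L(X,Y)$ the topology of uniform convergence on bounded sets. A property holds for *generic* $A\in L(X,Y)$ if it holds outside a countable union of closed nowhere dense sets. When $X$ is normed, it then holds on a dense $G_\delta$ set for the operator norm.

For $A\in L(X,Y)$ put $F_A(x)=F(x)+Ax$. Let $P(A)$ be the set of $x\in D$ such that $F_A(x)$ contains a minimal element of $F_A(D)$. This is $PS_{\min}(D,F_A,C)$ in the notation of [15]. Put also
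$$W(A)=\{x\in D: F_A(x)\not\subset F_A(D)+\operatorname{int}C\}.$$
If $\operatorname{int}C\neq\emptyset$, this is the weak solution set $WS_{\min}(D,F_A,C)$. Otherwise it equals $D$. In both cases $P(A)\subset W(A)$.

**Definition 2.2.** The cone $C$ is *normal* if order intervals are norm bounded. It has the *Riesz decomposition property* if, whenever $0\le y\le z_1+z_2$ with $z_1,z_2\ge0$, one can write $y=y_1+y_2$ with $0\le y_i\le z_i$.

The positive cone of a Banach lattice has both properties and spans the space. We use the following classical facts.

**Proposition 2.3** ([1, Chapter II], [5]). *Let $C$ be normal with the Riesz decomposition property, and let $e\in\operatorname{int}C$. Give*
$$\Lambda=\{\lambda\in Y^*:\lambda\ge0\text{ on }C,\ \lambda(e)=1\}$$
*the weak-star topology.*

(i) *The norm $\|y\|_e=\max_{\lambda\in\Lambda}|\lambda(y)|$ is equivalent to that of $Y$. Evaluation is an order isomorphism of $Y$ onto the continuous affine functions on $\Lambda$.*

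(ii) *$\Lambda$ is a Choquet simplex. Finitely many distinct extreme points are linearly independent, and their convex hull is a closed face.*

(iii) (Edwards) *If $f_1\le f_2$ are real functions on $\Lambda$, with $f_1$ convex and upper semicontinuous and $f_2$ concave and lower semicontinuous, then some continuous affine function lies between them.*

The next lemma is a quantitative form of the Ewald–Larman–Rogers theorem. The packing of Macbeath regions [13] used in its proof goes back to [6].

**Lemma 2.4.** *Let $K\subset\mathbb R^{1+m}$ be convex and contained in a ball of radius $R$. Let $\ell>0$ and $0<\delta\le1$. Let $E$ be the set of $\beta\in\mathbb R^m$ for which some point $z$ satisfies*
$$z\pm\tfrac\ell2(1,-\beta)\in K,\qquad \operatorname{dist}(z,\mathbb R^{1+m}\setminus K)\le\delta .$$
*Then the outer measure of $E$ is at most $M\delta$, where $M$ depends only on $m$, $R$ and $\ell$.*

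*Proof.* Let $K'$ be the closed $\delta$-neighbourhood of $K$. Let $Z$ be the set of $z\in K$ at distance at most $\delta$ from the complement of $K$. For $z\in Z$, the set
$$\mathcal M(z)=(K'-z)\cap(z-K')$$
is convex and symmetric, and contains the ball of radius $\delta$ about $0$. Choose a maximal family $z_1,\dots,z_N\in Z$ for which the sets $z_i+\frac13\mathcal M(z_i)$ are pairwise disjoint. It is finite, since these sets lie in $K'$ and contain balls of radius $\delta/3$.

Given $z\in Z$, maximality gives $z+a/3=z_i+a_i/3$ for some $i$, $a\in\mathcal M(z)$ and $a_i\in\mathcal M(z_i)$. For $v\in\mathcal M(z)$,
$$z_i+\tfrac12v=\tfrac14(z_i-a_i)+\tfrac14(z+a)+\tfrac12(z+v)\in K'.$$
Applying this to $\pm v$ gives $\mathcal M(z)\subset2\mathcal M(z_i)$.

For each $i$ there is a unit vector $u$ with $\langle u,z_i\rangle\ge\max_{K'}\langle u,\cdot\rangle-2\delta$. The set $z_i+\mathcal M(z_i)$ lies in $K'$ and is symmetric about $z_i$, so it lies within $4\delta$ of $\partial K'$. The volume of this inner layer is at most $4\delta$ times the surface area of $K'$, which is bounded in terms of $m$ and $R$. By disjointness, $\bigcup_i2\mathcal M(z_i)$ has volume at most $6^{m+1}$ times that of the layer.

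This union contains $h(1,-\beta)$ for all $\beta\in E$ and $0\le h\le\ell/2$. Fubini's theorem over $h\in[\ell/4,\ell/2]$ completes the proof. □

## 3. Closedness of the optimal solution sets for the perturbed problems

Let $G,G'$ be compact subsets of the graph of $F$, let $\xi\in X^*$ and let $\ell>0$. Denote by $N(G,G',\xi,\ell)$ the set of $A\in L(X,Y)$ for which there are $(x,y)\in G$ and $(x',y')\in G'$ with
$$\xi(x'-x)\ge\ell,\qquad y'+Ax'\le y+Ax,\qquad y+Ax\notin F_A(D)+\operatorname{int}C. \tag{3.1}$$

**Proposition 3.1.** *Assume* (H). *All the sets $W(A)$ and $N(G,G',\xi,\ell)$ are closed.*

*Suppose further that the graph of $F$ is the union of a countable family $\mathcal G$ of compact sets, and that $N(G,G',\xi,\ell)$ has empty interior for all $G,G'\in\mathcal G$, $\xi\in X^*$ and $\ell>0$. Then $P(A)=W(A)$ for generic $A$.*

*Proof.* The set $O=F_A(D)+\operatorname{int}C$ is open and $O+C\subset O$. If $\bar x\in D\setminus W(A)$, compactness of $F(\bar x)$ gives $r>0$ with $F_A(\bar x)+2rB\subset O$. For $x\in D$ near $\bar x$ we then have
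$$F_A(x)\subset F_A(\bar x)+2rB+C\subset O.$$
Hence $W(A)$ is closed.

The last condition in (3.1) says that $y-y''+A(x-x'')\notin\operatorname{int}C$ for every $(x'',y'')$ in the graph. Thus (3.1) defines a closed subset of $L(X,Y)\times G\times G'$. Its projection to $L(X,Y)$ is closed because $G\times G'$ is compact.

Now let $\xi$ run through a countable separating family closed under change of sign, and let $\ell=1,\frac12,\frac13,\dots$. Take $A$ outside all the resulting sets $N$ with $G,G'\in\mathcal G$.

Let $x\in W(A)$ and choose $z\in F_A(x)\setminus O$. By the choice of $A$, no value of $F_A$ at a point $x'\ne x$ lies below $z$. By Zorn's lemma, the compact set $F_A(x)\cap(z-C)$ has a minimal element. This element is minimal in $F_A(D)$, so $x\in P(A)$. □

It remains to approximate a given $A_0$ by operators outside $N=N(G,G',\xi,\ell)$. All our hypotheses persist when $F$ is replaced by $F_{A_0}$, so we take $A_0=0$. We use only the operators $x\mapsto\xi(x)b$, and call $b\in Y$ *bad* if this operator belongs to $N$. We must find vectors of arbitrarily small norm that are not bad.

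For a bad $b$, take points as in (3.1) and put $t=\xi(x)$, $t'=\xi(x')$. Then
$$b\le \frac{y-y'}{t'-t}. \tag{3.2}$$

The case of a cone without interior is elementary; compare [4].

**Proposition 3.2.** *Assume* (H) *and $\operatorname{int}C=\emptyset$. Then $N$ has empty interior. Consequently $P(A)=D$ for generic $A$.*

*Proof.* By (3.2), the bad vectors lie in $S-C$ for a compact set $S$. Suppose that $2rB\subset S-C$ for some $r>0$.

Cover $S$ by finitely many balls of radius $r$ with centres $c_i-c_i'$, where $c_i,c_i'\in C$. Put $c=\sum c_i$. Then $2rB\subset c-C+rB$. If a point of $rB$ were outside the closed convex set $c-C$, separating it by a functional of norm one would contradict this inclusion. Hence $rB\subset c-C$, contrary to $\operatorname{int}C=\emptyset$. □

When $\operatorname{int}C\ne\emptyset$, fix $e$ with $e+B\subset C$. Then $e\in\operatorname{int}C$ and $-\|v\|e\le v\le\|v\|e$ for all $v$. The set
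$$K=\{(\xi(x),z):x\in D,\ z\in F(x)+C\}\subset\mathbb R\times Y$$
is convex and stable under addition of $\{0\}\times C$. For a bad $b$,
$$(t+h,\,y-hb)\in K,\qquad (t+h,\,y-hb-\sigma e)\notin K\qquad(0\le h\le\ell,\ \sigma>0). \tag{3.3}$$
Indeed, the first relation holds at $h=0$ and at $h=t'-t$, hence in between. The second follows from the last condition in (3.1).

A *smooth patch* is a set $\psi([0,1]^d)\subset X\times Y$, where $d\ge1$ and $\psi$ is of class $C^{d,\alpha}$ for some $\alpha\in(0,1]$. This means that $\psi$ has continuous derivatives up to order $d$, and those of order $d$ are $\alpha$-Hölder for every continuous seminorm. Maps of class $C^{d+1}$ qualify.

**Theorem 3.3.** *Assume* (H), *and suppose that the graph of $F$ is covered by countably many smooth patches, whose dimensions may vary. Then, for generic $A\in L(X,Y)$, the set $P(A)$ equals $W(A)$ and is closed.*

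The proof uses Taylor approximation on small cubes, as in quantitative Sard theory [16]. We perturb at random in the directions of the Taylor coefficients at several nested scales. Each of the smallest cubes then involves only a bounded number of directions.

*Proof.* By Propositions 3.1 and 3.2, we may assume that $\operatorname{int}C\neq\emptyset$ and that $G\subset\psi([0,1]^d)$ for one patch. Write $\psi(u)=(x(u),H(u))$ and $k=d+\alpha$. The function $u\mapsto\xi(x(u))$ is Lipschitz.

For a dyadic cube $Q\subset[0,1]^d$ with centre $c_Q$, let $P_Q$ be the Taylor polynomial of degree $d$ of $H$ at $c_Q$. Then
$$\|H-P_Q\|\le M(\operatorname{side}Q)^k\quad\text{on }Q. \tag{3.4}$$
Throughout the proof, $M$ denotes constants independent of the cubes, of the random variables and of the parameter $r$ below.

*Step 1: the scales.* Fix a rational $\kappa$ with $1<\kappa<k/d$ and an integer $J\geq2$ with $\kappa^{J-1}\alpha>d+1$. Put
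$$r_j=r^{\kappa^{j-1}}\quad(1\le j\le J),\qquad \rho=r^{d+1}.$$
We let $r\to0$ along values for which every $r_j$ is an integer power of $1/2$. Note that $r_J\le\rho$. Let $\mathcal Q_j$ be the family of closed dyadic subcubes of $[0,1]^d$ with side $r_j$.

We attach vectors $v_{Q,\gamma}\in Y$ to these cubes, for multi-indices $|\gamma|\le d$. For $Q\in\mathcal Q_1$, put
$$v_{Q,\gamma}=\rho\,\partial^\gamma H(c_Q)/\gamma!.$$
For $j\ge2$ and $Q\in\mathcal Q_j$ contained in $Q^-\in\mathcal Q_{j-1}$, define them by
$$P_Q(u)-P_{Q^-}(u)=\sum_{|\gamma|\le d}\Big(\frac{u-c_Q}{r_j}\Big)^{\gamma}v_{Q,\gamma}.$$
By (3.4), this polynomial is bounded by $Mr_{j-1}^k$ on $Q$. So are its coefficients, since they are fixed linear combinations of finitely many of its values. Summing over all cubes of the $J$ scales gives
$$\sum_{Q,\gamma}\|v_{Q,\gamma}\|\le M\Big(r+\sum_{j=2}^Jr_{j-1}^{\,k-\kappa d}\Big)\longrightarrow0 .$$

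*Step 2: the perturbation.* Let $\zeta_{Q,\gamma}$, $s$ and $s'$ be independent random variables, uniform on $[0,1]$. Put
$$b=(1+\rho s)\sum_{Q,\gamma}\zeta_{Q,\gamma}v_{Q,\gamma}+\rho s'e .$$
By Step 1, $\|b\|\to0$ uniformly as $r\to0$. It therefore suffices to show that the probability that $b$ is bad tends to zero.

Fix $Q_J\in\mathcal Q_J$, and let $Q_j\in\mathcal Q_j$ be the cubes containing it. Let $\mathcal E$ be the event that $b$ is bad with $(x,y)\in G\cap\psi(Q_J)$. It is measurable by Proposition 3.1.

List the vectors $v_{Q_j,\gamma}$ as $v_1,\dots,v_p$ and their random coefficients as $\zeta_1,\dots,\zeta_p$. The number $p=J\binom{2d}{d}$ does not depend on $r$. Condition on all the other $\zeta_{Q,\gamma}$, and let $b_0$ be the sum of the corresponding terms $\zeta_{Q,\gamma}v_{Q,\gamma}$. Define
$$T:\mathbb R^{p+2}\to Y,\qquad T(\eta,\sigma,\sigma')=\sum_{i=1}^p\eta_iv_i+\rho\sigma b_0+\rho\sigma'e.$$
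Then $b=b_0+T\beta$, where
$$\beta=\big((1+\rho s)\zeta_1,\dots,(1+\rho s)\zeta_p,\,s,\,s'\big)\in[0,2]^{p+2}.$$
The conditional density of $\beta$ is at most $1$.

*Step 3: reduction to dimension $p+3$.* Let $u_*$ be the centre of $Q_J$, and put $t_*=\xi(x(u_*))$ and $y_*=P_{Q_1}(u_*)$. Suppose that $\mathcal E$ occurs, with $(x,y)=\psi(u)$ and $u\in Q_J$. We have
$$y=y_*+\big(P_{Q_1}(u)-P_{Q_1}(u_*)\big)+\sum_{j=2}^J(P_{Q_j}-P_{Q_{j-1}})(u)+q,$$
where $\|q\|\le\delta:=Mr_J^k$ by (3.4). Since $|u-u_*|\le Mr_J\le M\rho$, it follows that
$$y=y_*+\sum_{i=1}^p\eta_iv_i+q,\qquad t=t_*+\theta,\qquad |\eta|\le M,\quad|\theta|\le M\rho .$$

Put $w=(\eta,\theta/\rho,0)$ and $f=(0,\dots,0,1)\in\mathbb R^{p+2}$, so that $Tf=\rho e$. Consider the affine map
$$\Theta:\mathbb R\times\mathbb R^{p+2}\to\mathbb R\times Y,\qquad\Theta(\sigma,v)=(t_*+\sigma,\ y_*-\sigma b_0+Tv).$$
It depends only on $Q_J$ and on the variables on which we have conditioned. The points
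$$z_h=\big(\theta+h,\ w-h\beta+(\delta/\rho)f\big),\qquad0\le h\le\ell,$$
satisfy
$$\Theta(z_h)=(t+h,\ y-hb+\delta e-q).$$
Since $-\delta e\le q\le\delta e$, relation (3.3) gives
$$z_h\in\Theta^{-1}(K),\qquad z_{\ell/2}-(3\delta/\rho)(0,f)\notin\Theta^{-1}(K).$$

Moreover $\delta/\rho\to0$, and all the points $z_h$ lie in a fixed ball. Apply Lemma 2.4 to the intersection of the convex set $\Theta^{-1}(K)$ with that ball. For small $r$, the conditional probability of $\mathcal E$ is at most $M\delta/\rho$. The same bound then holds without conditioning.

*Step 4: summation.* There are $r_J^{-d}$ cubes in $\mathcal Q_J$. Hence $b$ is bad with probability at most
$$Mr_J^{\,k-d}/\rho=Mr^{\kappa^{J-1}\alpha-d-1}\longrightarrow0 .$$
The theorem follows from Proposition 3.1. □

In the second theorem, the order structure takes the place of smoothness.

**Theorem 3.4.** *Assume* (H), *and suppose that $C$ is normal and has the Riesz decomposition property. Then, for generic $A\in L(X,Y)$, the set $P(A)$ equals $W(A)$ and is closed.*

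*Proof.* Again we may assume that $\operatorname{int}C\ne\emptyset$. We construct a small perturbation after which only finitely many criteria matter in (3.1). Let $\Lambda$ be as in Proposition 2.3, let $S$ be the projection of $G\cup G'$ to $Y$, and fix $\varepsilon>0$.

*Step 1: a finite face.* Since $S$ is compact, the seminorm
$$|\nu|_S=\frac2\ell\max_{y\in S}|\nu(y)|$$
is weak-star continuous on bounded subsets of $Y^*$. By compactness and the Krein–Milman theorem, there are distinct extreme points $\lambda_1,\dots,\lambda_m$ of $\Lambda$ whose convex hull $\Phi$ is $\varepsilon$-dense in $\Lambda$ for this seminorm.

Choose $v_j\in Y$ with $\lambda_i(v_j)=\delta_{ij}$, and $\eta>0$ with $2\eta\max_j\|v_j\|_e\le\varepsilon$. Put
$$|\nu|_*=|\nu|_S+\eta\max_j|\nu(v_j)|,\qquad \varphi(\lambda)=\min_{\mu\in\Phi}|\lambda-\mu|_* .$$
The function $\varphi$ is convex and continuous on $\Lambda$. It vanishes on $\Phi$ and is at most $2\varepsilon$.

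The function equal to $0$ on $\Phi$ and to $2\varepsilon$ elsewhere is concave and lower semicontinuous, because $\Phi$ is a closed face. Proposition 2.3 therefore gives $g\in Y$ with
$$\varphi(\lambda)\le\lambda(g)\le2\varepsilon\quad(\lambda\in\Lambda),\qquad\mu(g)=0\quad(\mu\in\Phi).$$
For $\beta\in\mathbb R^m$ with $\sum|\beta_j|\le\eta$, put
$$v=\sum\beta_jv_j,\qquad b=v-2g.$$
Then $\|b\|_e\le5\varepsilon$. We show that $b$ is bad only for a null set of $\beta$.

*Step 2: the supporting functional can be taken in $\Phi$.* Let $b$ be bad. Separate $y+tb$ from the open convex set $F_A(D)+\operatorname{int}C$, where $A=\xi(\cdot)b$. This gives $\lambda\in\Lambda$ with
$$\lambda(y+tb)\le\lambda\big(y''+\xi(x'')b\big)\quad\text{for all }(x'',y'')\in G\cup G'. \tag{3.5}$$
Put $w=(y-y')/(t'-t)$. By (3.2) we have $b\le w$. Together with (3.5) at $(x',y')$, this gives $\lambda(b-w)=0$.

Choose $\mu\in\Phi$ with $|\lambda-\mu|_*=\varphi(\lambda)$. We have $\mu(v-w)=\mu(b-w)\le0$ and $|(\lambda-\mu)(v-w)|\le|\lambda-\mu|_*$. Hence
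$$0=\lambda(v-w)-2\lambda(g)\le\varphi(\lambda)-2\lambda(g)\le-\lambda(g).$$
It follows that $\lambda(g)=\varphi(\lambda)=0$. Thus $\lambda$ and $\mu$ agree on $S$, on every $v_j$ and on $g$. So (3.5) also holds for $\mu=\sum\mu_i\lambda_i$.

*Step 3: the finite problem.* Write $\hat y=(\lambda_1(y),\dots,\lambda_m(y))$, so that $\hat b=\beta$. The convex set
$$\hat K=\operatorname{conv}\{(\xi(x''),\hat y''):(x'',y'')\in G\cup G'\}+\big(\{0\}\times\mathbb R^m_+\big)$$
does not depend on $\beta$. By (3.2), it contains the segment of points $(t+h,\hat y-h\beta)$, $0\le h\le\ell$.

By Step 2, the nonzero functional $(\sigma,z)\mapsto\sum\mu_i(z_i+\sigma\beta_i)$ attains its minimum over $\hat K$ at every point of this segment. The segment therefore lies in $\partial\hat K$. It also lies in a ball independent of $\beta$. Applying Lemma 2.4 and letting $\delta\to0$ shows that such $\beta$ form a null set.

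Since $\varepsilon$ is arbitrary and $\|\cdot\|_e$ is equivalent to the norm, Proposition 3.1 finishes the proof. □

**Corollary 3.5.** *Let $D\subset\mathbb R^n$ be nonempty, closed and convex. Let $C-C$ be dense in $Y$, and let $F:D\to Y$ be $C$-convex. Suppose that one of the following holds:*

(i) *$F$ extends to a map on a neighbourhood of $D$ that is locally of class $C^{n,\alpha}$ for some $\alpha\in(0,1]$;*

(ii) *$F$ is continuous, and $Y$ is a Banach lattice with positive cone $C$.*

*Then $P(A)$ is closed for all $A$ in a dense $G_\delta$ subset of $L(\mathbb R^n,Y)$.*

*Proof.* Hypothesis (H) holds in both cases. In case (i), cover $D$ by countably many closed cubes in the domain of the extension and apply Theorem 3.3. In case (ii), apply Theorem 3.4. □

We now examine the assumptions.

**Example 3.6.** (a) *Convexity cannot be omitted.* Let $D=[0,2]$, $C=\mathbb R^2_+$ and $F(x)=(x,\,x-x^2)$. For $Ax=(a_1x,a_2x)$ with $|a_1|,|a_2|<1$, the first criterion is strictly increasing. The second is concave and vanishes at $0$ and $1+a_2$. Hence
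$$P(A)=\{0\}\cup(1+a_2,\,2],$$
which is not closed. Since $F$ is continuous, the case $A=0$ contradicts [15, Theorem 3.2].

(b) *The exceptional set can be nonempty.* Let $D=[0,1]^2$, $C=\mathbb R^3_+$ and
$$F(x)=\Big(x_1,\ -x_2,\ x_2+\frac{x_2^2}{1+x_1}\Big).$$
Both theorems apply. Yet $P(0)=\{0\}\cup\{x\in D:x_2>0\}$ is not closed.

The last two examples share one construction. Let
$$Q=[-1,1]^d,\qquad D=\{t(a,1):a\in Q,\ 0\le t\le1\}\subset\mathbb R^{d+1},$$
and put $f_s(a)=|a-s|+a_1/2$ for $a,s\in Q$.

Let $\mathcal T$ be a uniformly bounded family of convex functions on $Q$. We require that it contain every $f_s$ and that all its other members be at least $1$. Let $Y$ be a Banach space of bounded functions on $\mathcal T$, ordered pointwise, which contains the functions
$$F(t(a,1)):\ g\longmapsto t\,g(a).$$
Each criterion is the perspective of a convex function, so $F$ is $C$-convex.

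For $b\in Y$ write $b(s)$ for $b(f_s)$. For $w\in[-1,1]^{d-1}$ put $L_w=[-1,1]\times\{w\}$ and
$$\omega_w(b)=\sup\Big\{\frac{|b(s)-b(a)|}{|s-a|}:a\in L_w,\ s\in Q,\ s\ne a\Big\}.$$

**Lemma 3.7.** *Let $A$ have columns $b_1,\dots,b_{d+1}\in Y$, and put $\varepsilon=1/(4d+4)$. Suppose that, for some $w$, we have $\sup|b_i|\le\varepsilon$ and $\omega_w(b_i)\le\varepsilon$ for all $i$. Then $P(A)$ is not closed.*

*Proof.* Put $\chi(a)=F_A(a,1)(f_a)$. This function is continuous on $L_w$ and satisfies $|\chi(a)-a_1/2|\le1/4$. Let $a^*$ be its first zero as $a_1$ increases from $-1$.

For $s\in Q$ we have $F_A(a^*,1)(f_s)\ge\frac34|a^*-s|$. On the other members of $\mathcal T$ we have $F_A(a^*,1)\ge\frac34$. Thus $F_A(a^*,1)\in C\setminus\{0\}$, while $F_A(0)=0$. Hence $(a^*,1)\notin P(A)$.

If $a\in L_w$ precedes $a^*$, then $\chi(a)<0$. For every $t(a',1)\in D$,
$$F_A(t(a',1))(f_a)\ge t\big(\chi(a)+\tfrac14|a'-a|\big)\ge\chi(a),$$
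with equality throughout only when $t=1$ and $a'=a$. So $(a,1)$ is the unique minimizer of one criterion and belongs to $P(A)$. These points converge to $(a^*,1)$. □

In the next two examples, $M$ denotes absolute constants.

**Example 3.8** (a Hilbert space). Take $d=2$ and $\mathcal T=\{f_s:s\in Q\}$, identified with $Q$. Let $Y$ be the Hilbert space of restrictions to $Q$ of functions in $H^{7/4}(\mathbb R^2)$. It embeds in $C(Q)$ and contains the constants, so its positive cone is closed and pointed and has nonempty interior.

A smooth cutoff of $s\mapsto|s|$ has Fourier transform decaying with power $-3$, so it belongs to $H^{7/4}(\mathbb R^2)$. Translation is continuous in that space. Hence $F:D\to Y$ is continuous, and (H) holds.

For a Schwartz function $b$, put $u(w)=\sup_{s_1}|\nabla b(s_1,w)|$. The embedding $H^{3/4}(\mathbb R)\subset L^\infty(\mathbb R)$ and Plancherel's theorem give $\|u\|_{L^2}\le M\|b\|_{H^{7/4}}$. Join $a\in L_w$ to $s$ by a horizontal segment followed by a vertical one. This shows that $\omega_w(b)\le u(w)+u^*(w)$, where $u^*$ is the uncentred Hardy–Littlewood maximal function. By the maximal theorem, density and Fatou's lemma,
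$$\int_{-1}^1\omega_w(b)^2\,dw\le M\|b\|_Y^2\qquad(b\in Y).$$
Lemma 3.7 therefore applies to every sufficiently small $A\in L(\mathbb R^3,Y)$, and none of these sets $P(A)$ is closed.

**Example 3.9** (a normal cone and a Lipschitz objective). Take $d=4$. Let $\mathcal T$ consist of the functions $f_s$ and all convex $1$-Lipschitz functions $Q\to[1,9]$. It is compact in the uniform norm.

Let $Y$ be the closed linear span of $F(D)$ and the constants in $C(\mathcal T)$. Its positive cone is normal and has nonempty interior. The map $F$ is Lipschitz, and (H) holds. We show that $P(A)$ is not closed for any sufficiently small $A\in L(\mathbb R^5,Y)$.

Consider finitely many pairs $a_i,s_i\in Q$ with $r_i=|s_i-a_i|>0$ and $a_i\in L_{w_i}$. Suppose that the balls $B(w_i,4r_i)\subset\mathbb R^3$ are pairwise disjoint. We claim that
$$\sum_ir_i^2\,|b(s_i)-b(a_i)|\le M\|b\|\qquad(b\in Y). \tag{3.6}$$

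Order each pair as $(p_i,q_i)$ with $b(p_i)\ge b(q_i)$, and put
$$g=\sum_ir_i^2(f_{p_i}-f_{q_i})=\sum_ir_i^2\big(|\cdot-p_i|-|\cdot-q_i|\big).$$
Fix a smooth function $\phi$ on $\mathbb R^4$, equal to $1$ on $B(0,2)$ and supported in $B(0,3)$. Let $\phi_i(x)=\phi((x-a_i)/r_i)$. Then $g=h_0+h_1-h_2$, where
$$h_1=\sum r_i^2\phi_i|\cdot-p_i|,\qquad h_2=\sum r_i^2\phi_i|\cdot-q_i|,$$
$$h_0=\sum r_i^2(1-\phi_i)\big(|\cdot-p_i|-|\cdot-q_i|\big).$$

The supports of the $\phi_i$ are disjoint. On $B(a_i,2r_i)$, both $h_1$ and $h_2$ are convex. Outside the balls $B(a_i,\frac32r_i)$, they are smooth with Hessians bounded by $M$. They are also bounded by $M$ and are $M$-Lipschitz.

The $i$th term of $h_0$ is smooth and vanishes on $B(a_i,2r_i)$. Elsewhere, its derivatives of order $j\le2$ are bounded by
$$Mr_i^3|x-a_i|^{-j}\le M\int_{B(w_i,r_i)}|\bar x-w|^{-j}\,dw,$$
where $\bar x$ consists of the last three coordinates of $x$. The balls are disjoint and lie in a fixed bounded set, and $|w|^{-2}$ is locally integrable in $\mathbb R^3$. So the $C^2$ norm of $h_0$ on $Q$ is at most $M$.

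Add the same fixed multiple of $|x|^2$ to $h_0+h_1$ and to $h_2$, so that both become convex. After scaling and adding the constant $5$, we obtain $g=M(g_1-g_2)$ on $Q$ with $g_1,g_2\in\mathcal T$. The identity
$$\sum_ir_i^2\big(b(p_i)-b(q_i)\big)=M\big(b(g_1)-b(g_2)\big)$$
holds for every element of $F(D)$ and for the constants, hence for every element of $Y$. This proves (3.6).

Now let $E=\{w:\omega_w(b)>\varepsilon\}$. For each $w\in E$, choose $a\in L_w$ and $s\in Q$ with $|b(s)-b(a)|>\varepsilon|s-a|$. Apply the Vitali covering lemma to the balls $B(w,4|s-a|)$. By (3.6), the outer measure of $E$ is at most
$$M\sum r_i^3\le M\|b\|/\varepsilon.$$
If $A$ is small, some $w$ is therefore admissible for all five columns, and Lemma 3.7 applies.

**Remark 3.10.** Compared with the valid results on Pareto solutions in [15], Theorems 3.3 and 3.4 need no ideal solution and no strict convexity or quasiconvexity. In exchange, they assume (H) together with a smoothness or order condition, and they exclude a meagre set of perturbations. Example 3.6 shows that neither convexity nor the exceptional set can be removed.

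The results in [9, 10, 11], and those deducible from [6, 17], concern finitely many criteria. For finite-dimensional $X$ and $Y$, the hypothesis of Theorem 3.3 is automatic, since affine patches cover $X\times Y$. Examples 3.8 and 3.9 show that the passage to infinite-dimensional $Y$ needs a further hypothesis. Example 3.9 also shows that Lipschitz continuity is not enough in Theorem 3.3, and that normality alone is not enough in Theorem 3.4.

## 4. Conclusion

Under (H), the Pareto solution set is closed after a generic linear perturbation if the graph is covered by countably many smooth patches, or if the cone is normal with the Riesz decomposition property. The set then equals the weak solution set when $C$ has interior points, and the whole feasible set otherwise. Replacing $C$ by $-C$ gives the corresponding statements for maximization.

Genericity here is in the sense of Baire category, and we make no measure-theoretic claim. We also do not know whether the smoothness order in Corollary 3.5(i) is optimal. Example 3.9 shows only that Lipschitz continuity is insufficient when $n=5$.
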